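# Efficient estimation of the log determinant in a covariance selection model

Claude

*Autonomous unpublished manuscript*

## Summary

For a decomposable covariance selection model, the Cholesky decomposition of $\Sigma^{-1}$ yields an exact pivot for $\log|\Sigma|$, and hence for the entropy. We obtain an asymptotic counterpart for an arbitrary known graph. Suppose that the graph has $p$ vertices, that each prime component has at most $m$ free parameters, and that there are $n$ independent normal observations. If $m^{1/2}\log^4(np)/n\to0$, we construct an estimator of $\log|\Sigma|$ that is asymptotically normal and attains the asymptotic minimax mean squared error $2p/n$, uniformly over the model. No further condition on the graph, and none on the eigenvalues of $\Sigma$, is needed. For lattices, random regular graphs and, after triangulation, planar graphs, this sample size is optimal up to the logarithmic factor. The proof rests on a block Cholesky decomposition chosen from the data. In a model with $d$ parameters, conditioning on $O\{d^{1/2}\log^2(np)\}$ linear combinations of the variables makes the remaining concentration matrix estimable in relative operator norm from $O\{d^{1/2}\log^4(np)\}$ observations.

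*Some key words*: Cholesky decomposition; Covariance selection model; Entropy; Generalised variance; Minimax risk; Non-decomposable graph; Score matching.

## 1. Introduction

The determinant of the covariance matrix $\Sigma$ of a normal vector determines its entropy and the volume of its prediction ellipsoids. In the saturated model, inference about $\log|\Sigma|$ is well understood when the sample size $n$ is at least the number of variables $p$; see Cai, Liang & Zhou (2015).

A covariance selection model (Dempster, 1972) restricts the zero pattern of $\Sigma^{-1}$ by a graph $\mathcal G$. For decomposable $\mathcal G$, Roverato (2000) proved that the Cholesky factor of $\Sigma^{-1}$ has independent rows under the hyper inverse Wishart law of Dawid & Lauritzen (1993). He used this to standardise $\Sigma$, to express its determinant through independent chi-squared variables, and to derive a normal limit for $\log|\Sigma|$. The same factorisation applies to the sampling distribution. If $\hat\Sigma$ is the maximum likelihood estimator and $\nu_i$ is the number of parents of vertex $i$ in a perfect ordering, then

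$$
|\hat\Sigma|/|\Sigma|\ \sim\ \prod_{i=1}^p(\chi^2_{n-\nu_i}/n), \tag{1}
$$

with independent factors. Thus $\log|\Sigma|$ has an unbiased estimator with variance close to $2p/n$ as soon as $n$ is large compared with the cliques. It is essential that the bias of $\log|\hat\Sigma|$ is known, since for $n$ much smaller than $p$ it far exceeds the standard error.

For a non-decomposable graph one may apply (1) to a triangulation, but then $n$ must exceed the treewidth. This is of order $p^{2/3}$ for the three-dimensional lattice and of order $p$ for a random regular graph. The bias reduction theory of Koltchinskii & Zhilova (2021) requires $p$ smaller than $n$ and a bounded condition number. The maximum likelihood estimator may exist for very small $n$ (Uhler, 2012; Gross & Sullivant, 2018), but its existence carries no guarantee of accuracy. Estimating the whole distribution in total variation needs $n$ of the order of the number of parameters (Devroye, Mehrabian & Reddad, 2020).

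Here we show that, for the determinant, roughly the square root of the number of parameters is enough. Let $m$ be the largest number of free parameters in a prime component of the known graph $\mathcal G$. If $m^{1/2}\log^4(np)/n\to0$, there is an estimator $T$ for which

$$
\{n/(2p)\}^{1/2}(T-\log|\Sigma|)\to N(0,1)
$$

in distribution, uniformly over all $\Sigma$ in the model, and whose risk is asymptotically minimax. For a graph with $O(p)$ edges, a sample of size large compared with $p^{1/2}\log^4p$ therefore suffices. On lattices and random regular graphs, no estimator has bounded risk when $n$ is below a constant multiple of $p^{1/2}$. To our knowledge, efficient estimation of $\log|\Sigma|$ over the whole model has not previously been obtained below the treewidth.

The idea is to let the data, rather than the graph, choose the Cholesky decomposition. We condition on a few linear combinations of the variables, namely those on which many parameters act. These are treated exactly, as in (1). The conditional concentration matrix of the remaining variables can then be estimated almost without bias.

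Several ingredients are borrowed. The estimating equations are those of score matching (Hyvärinen, 2005; Forbes & Lauritzen, 2015). The weights are related to the leverage reweighting of Cohen et al. (2015), and the repeated standardisation to the recursive preconditioning of Kamath et al. (2019). Conditioning on a few variables in order to simplify the others appears in Raghavendra & Tan (2012). Traces of powers are estimated by products of independent factors, as in Kong & Valiant (2017).

Section 2 fixes the notation and collects the tools. The nearly unbiased estimator is constructed in § 3 and is used in § 4 to standardise the conditional model. The main theorem is in § 5, and § 6 concerns the necessity of its condition on the sample size.

## 2. Background

### 2·1. *Covariance selection models and block Cholesky decomposition*

Let $X$ be a $p\times n$ matrix with independent $N(0,\Sigma)$ columns, and put $K=\Sigma^{-1}$ and $\theta=\log|\Sigma|$. For a graph $\mathcal G$ on $p$ vertices, let $M(\mathcal G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges. Let $M^+(\mathcal G)$ be its positive definite part. The covariance selection model is $K\in M^+(\mathcal G)$.

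More generally, in a linear concentration model $K$ is a positive definite element of a known linear space $L$ of symmetric matrices. A known nonsingular change of coordinates gives another such model of the same dimension, and alters $\theta$ by a known amount.

The following standard fact is the sampling form of the block Cholesky decomposition in Roverato (2000, § 3).

**Lemma 1.** *Partition the rows of $X$ into blocks $X_1$ and $X_2$ of sizes $p-k$ and $k\le n$. Let $O$ be an $n\times(n-k)$ function of $X_2$ with orthonormal columns and $X_2O=0$. Then*

(i) *$X_1O$ is independent of $X_2$ and has independent $N(0,K_{11}^{-1})$ columns;*

(ii) $\theta=\log|\Sigma_{22}|-\log|K_{11}|$;

(iii) *$|X_2X_2^{\rm T}|/|\Sigma_{22}|$ is a product of independent $\chi^2_n,\ldots,\chi^2_{n-k+1}$ variables.*

*Proof.* Given $X_2$, the matrix $X_1$ has mean $-K_{11}^{-1}K_{12}X_2$ and independent normal columns with covariance $K_{11}^{-1}$. This gives (i). Part (ii) is the Schur determinant formula and (iii) is Bartlett's decomposition. □

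For a subspace $W$ of codimension $k$, let $K_W$ be the restriction of the quadratic form $K$ to $W$. To *reduce the model to $W$* means to rotate $W$ onto the first $p-k$ coordinates and apply Lemma 1. We estimate $\log|\Sigma_{22}|$ by

$$
\log|X_2X_2^{\rm T}|-\sum_{i=0}^{k-1}E(\log\chi^2_{n-i}), \tag{2}
$$

and continue with $n-k$ observations having concentration matrix $K_W$. These follow a linear concentration model of dimension at most $\dim L$.

Every graph has a perfect sequence $U_1,U_2,\ldots$ of prime components (Leimer, 1993). The separators $S_j=U_j\cap(U_1\cup\cdots\cup U_{j-1})$ are complete, and the residuals $R_j=U_j\setminus S_j$ partition the vertices. Put

$$
m=\max_j\ \dim M(\mathcal G_{U_j}).
$$

Thus $m$ is at most the total number of vertices and edges, and $|S_j|\le(2m)^{1/2}$.

The variables in $U_j$ are Markov over $\mathcal G_{U_j}$, and those in $R_j$ depend on the earlier components only through $S_j$ (Lauritzen, 1996, Chs 3 and 5). Consequently

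$$
\theta=\sum_j\log|\Sigma_{R_j|S_j}|,\qquad \Sigma_{R_j|S_j}^{-1}\in M^+(\mathcal G_{R_j}). \tag{3}
$$

Lemma 1, applied within $U_j$, gives $n-|S_j|$ observations from $N(0,\Sigma_{R_j|S_j})$. This is also their law given the data on all earlier components, so these samples are mutually independent.

### 2·2. *Two results on random matrices*

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the semidefinite order. The letters $c$, $C$ and $C_1$ denote positive absolute constants, and $C$ may change between occurrences.

**Lemma 2** (Minsker, 2018, Theorem 3.1). *Let $Y_1,\ldots,Y_s$ be independent copies of a symmetric $q\times q$ matrix $Y$ with $E(Y^2)\preceq\sigma^2I$. For $0<\gamma<1$ put $u=\{2\log(2q/\gamma)/s\}^{1/2}$, and let $\psi(x)={\rm sgn}(x)\log(1+|x|+x^2/2)$ act on eigenvalues. With probability at least $1-\gamma$,*

$$
\Big\|\frac{\sigma}{su}\sum_{i=1}^s\psi(uY_i/\sigma)-E(Y)\Big\|\le\sigma u.
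$$

**Lemma 3.** *Let $J$ be a rectangular matrix with jointly normal centred entries, and suppose that $\|E(JJ^{\rm T})\|\le\alpha$ and $\|E(J^{\rm T}J)\|\le\beta$. If $Y$ is either $J^{\rm T}J$ or $JJ^{\rm T}$, then $E\{(Y-EY)^2\}\preceq2\alpha\beta I$.*

*Proof.* Write $J=\sum_i z_iJ_i$ with independent standard normal $z_i$. For $Y=J^{\rm T}J$, Isserlis' formula gives

$$
E\{(Y-EY)^2\}=\sum_{i,j}J_i^{\rm T}J_jJ_j^{\rm T}J_i+\sum_{i,j}J_i^{\rm T}J_jJ_i^{\rm T}J_j .
$$

The first sum is at most $\alpha\beta I$. By the Cauchy–Schwarz inequality, the quadratic form of the second is at most that of the first. The other case follows by transposition. □

## 3. Nearly unbiased estimation of a block of $\Sigma^{-1}$

Until the end of Proposition 3 we consider a linear concentration model with $\dim L\le d$. We fix a number $N\ge\max(np,3)$, put $\ell=\log N$, and assume that

$$
d^{1/2}\ell^4/n\le c \tag{4}
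$$

for a sufficiently small $c$. In particular $N$ is large and $d\le N^2$. Lemma 2 is always used with $\gamma=N^{-10}$, so that $\log(2q/\gamma)\le C\ell$.

Observations used to choose a subspace or a system of coordinates are discarded. Given these choices, the remaining observations are therefore still a normal random sample. Should an estimate of a positive definite matrix fail to be positive definite, we replace it by the identity.

Suppose first that we know an upper bound for $K$, together with a very poor lower bound.

**Proposition 1.** *Suppose that $N^{-132}I\preceq K\preceq I$. From at most $Cd^{1/2}\ell^3$ observations one can construct a subspace $W$, of nonrandom codimension at most $Cd^{1/2}\ell$, and an estimation rule. For any integer $b$ with $C_1d^{1/2}\ell\le b\le N$, the rule turns at most $Cb\ell$ further observations into a symmetric matrix $H$ on $W$.*

*Outside an event of probability at most $C\ell N^{-10}$, determined by the first set of observations, the conditional distribution of $H$ given that set satisfies*

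$$
\|E(H)-K_W\|_F\le N^{-9}, \tag{5}
$$

$$
{\rm var}\{{\rm tr}(FH)\}\le20\|F\|_F^2/b\quad\text{for every matrix }F, \tag{6}
$$

$$
E\{(H-EH)^2\}\preceq(20d^{1/2}/b)\,I. \tag{7}
$$

The proof is in the Appendix.

The exponent $1/2$ has a simple explanation. A graph with $d$ edges has at most $2d^{1/2}$ vertices of degree above $d^{1/2}$, and after conditioning on these every variable has few neighbours. For a general $\Sigma$ the role of the degrees is played by the eigenvalues of a matrix whose trace is at most $d$. This matrix depends on $\Sigma$ and its eigenvectors need not be coordinate vectors, so they are learned from the data, one scale at a time.

## 4. Standardisation of the conditional model

The hypothesis of Proposition 1 can be arranged from the data alone, however badly conditioned $\Sigma$ may be.

**Proposition 2.** *Let $a=\lceil4d^{1/2}\rceil<p$. From $2a$ observations one can construct a system of coordinates and a subspace $W$ of codimension $a$ such that, in these coordinates, for every $\Sigma$ in the model and every $t\ge N^9$,*

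$$
{\rm pr}(t^{-1}I\preceq K_W\preceq tI)\ge1-4Nt^{-1/6}.
$$

This too is proved in the Appendix. Together, the two propositions give a substitute for the exact standardisation that is available in the decomposable case.

**Theorem 1.** *Consider a linear concentration model of dimension at most $d$, and assume (4). At the cost of at most $Cd^{1/2}\ell^4$ observations, the model can be reduced to a subspace $W$ of nonrandom codimension at most $Cd^{1/2}\ell^2$, and coordinates on $W$ can be chosen, so that*

$$
\tfrac9{10}I\preceq K_W\preceq I
$$

*with probability at least $1-C\ell^2N^{-10}$, for every $\Sigma$ in the model.*

*Proof.* If $p$ does not exceed the total codimension used below, take $W=\{0\}$. Otherwise apply Proposition 2 with $t=N^{66}$, reduce the model and rescale. Except with probability $4N^{-10}$, the current concentration matrix then satisfies $\Lambda^{-1}I\preceq K\preceq I$ with $\Lambda=N^{132}$.

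Apply Proposition 1 with $b=\lceil C_1d^{1/2}\ell\rceil$. We may take $C_1\ge40$, so (5) and (7) give $E(H^2)\preceq2I$. From $C\ell$ independent copies of $H$, Lemma 2 produces $\hat H$ with $\|\hat H-K_W\|\le1/40$. The known matrix $K'=\hat H+I/40$ satisfies

$$
K_W\preceq K'\preceq K_W+I/20\preceq(1+\Lambda/20)K_W .
$$

Reduce the model to $W$ and choose coordinates in which $K'=I$. We are then in the previous situation with $\Lambda$ replaced by $1+\Lambda/20$.

The fixed point of this recursion is $20/19$, so $\Lambda\le10/9$ after $C\ell$ rounds. Each round costs at most $Cd^{1/2}\ell^3$ observations, removes at most $Cd^{1/2}\ell$ dimensions, and fails with probability at most $C\ell N^{-10}$. □

The reduction to a subspace cannot be omitted. For the star graph, let $\Phi_\beta$ be the unit upper triangular matrix with last column $(-\beta^{\rm T},1)^{\rm T}$ and no other off-diagonal entries, and put $K_\beta=\Phi_\beta^{\rm T}\Phi_\beta$. At $v=(\beta^{\rm T},1)^{\rm T}$ we have $v^{\rm T}K_{\beta'}v=1+\|\beta-\beta'\|^2$. Estimating the whole of $K$ within a constant factor thus requires estimating $p-1$ regression coefficients with bounded Euclidean error. This needs $n$ of order $p$, although $d=2p-1$.

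## 5. Estimation of the determinant

We first recover the structure of (1), up to a small remainder, in any linear concentration model.

**Proposition 3.** *Assume (4) and put $\eta=(d^{1/2}\ell^4/n)^{1/3}$. There are estimators $T_0$ and $T_1$ such that, for every $\Sigma$ in the model, $E|T_0-\theta|^8\le(Cp\ell)^8$ and $T_1-\theta=Z+\xi$, where*

$$
Z=\sum_{i=1}^{p-w}\{\log\chi^2_{f_i}-E(\log\chi^2_{f_i})\}+\frac{\chi^2_{fw}}{f}-w. \tag{8}
$$

*The chi-squared variables are independent. The integers $w$, $f$ and $f_i$ are nonrandom, and $f$ and the $f_i$ lie between $(1-C\eta)n$ and $n$. Moreover, there is an event $\mathcal A$ with*

$$
{\rm pr}(\mathcal A)\ge1-N^{-8},\qquad |E(\xi1_{\mathcal A})|\le N^{-7},\qquad E(\xi^21_{\mathcal A})\le C\eta p/n. \tag{9}
$$

*Proof.* The construction below removes at most $Cd^{1/2}\ell^2$ dimensions. If $p$ does not exceed the number to be removed, let $T_0=T_1$ be (2) with $k=p$. Then $w=0$ and $\xi=0$.

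Otherwise we carry out the construction of Theorem 1, recording the estimate (2) at each reduction and the known effect on $\theta$ of each change of coordinates. Let $T_0$ be the estimate obtained by stopping after Proposition 2 and replacing $\log|K_W|$ by zero. The tail bound in that proposition gives the bound on its eighth moment.

After Theorem 1, apply Proposition 1 once more, with $b=\lceil\eta n/\ell^2\rceil$. This choice is allowed because $b\ge d^{1/2}\ell^2/\eta^2$. Let $\mathcal A$ be the event that all the constructions so far have succeeded, so that ${\rm pr}(\mathcal A)\ge1-N^{-8}$.

Draw independent copies $H_0,\ldots,H_s$ of $H$, where $s=\lceil5\ell\rceil$, and reduce the model to $W$. There remain $f\ge(1-C\eta)n$ observations of dimension $w=\dim W$. Let $S$ be their sample covariance matrix about zero.

Let $K_0$ be $H_0$ with its eigenvalues truncated to the interval $[9/10,1]$, and put

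$$
h=I-K_0^{-1/2}K_WK_0^{-1/2},\qquad h_i=I-K_0^{-1/2}H_iK_0^{-1/2}\quad(i\ge1).
$$

On $\mathcal A$ we have $\|h\|\le1/9$. Comparison of the series for $-\log|I-h|$ and ${\rm tr}\{(I-h)^{-1}\}$ gives

$$
-\log|K_W|=-\log|K_0|+{\rm tr}(K_0K_W^{-1})-w-\sum_{j\ge2}(1-j^{-1})\,{\rm tr}(h^j).
$$

We estimate this quantity by

$$
-\log|K_0|+{\rm tr}(K_0S)-w-\sum_{j=2}^s(1-j^{-1})\,{\rm tr}(h_1\cdots h_j),
$$

and add the recorded terms to obtain $T_1$.

Define $Z$ as the sum of ${\rm tr}(K_WS)-w$ and the errors of all the estimates (2). Whether or not $\mathcal A$ occurs, each of these has a fixed chi-squared representation given the preceding steps. Hence $Z$ has the form (8). On $\mathcal A$ the remainder is

$$
\begin{aligned}
\xi={}&{\rm tr}\{(K_0-K_W)(S-K_W^{-1})\}\\
&-\sum_{j=2}^s(1-j^{-1})\{{\rm tr}(h_1\cdots h_j)-{\rm tr}(h^j)\}+\sum_{j>s}(1-j^{-1})\,{\rm tr}(h^j).
\end{aligned}\tag{10}
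$$

Condition on the steps that determine $\mathcal A$, suppose that $\mathcal A$ occurs, and condition also on $H_0$. The $h_i$ are then independent with a common mean $\bar h$, and $\|\bar h-h\|_F\le2N^{-9}$ by (5). The first term of (10) has mean zero, while

$$
|E\{{\rm tr}(h_1\cdots h_j)\}-{\rm tr}(h^j)|=|{\rm tr}(\bar h^j-h^j)|\le2pjN^{-9}4^{1-j}.
$$

The last sum in (10) is at most $p\,9^{-s}$ in absolute value. Thus the conditional mean of $\xi$ is at most $N^{-7}$ in absolute value.

For the variance, put $\Delta=\|K_0-K_W\|_F^2+pd^{1/2}/b$. The first term of (10) has variance at most $C\Delta/f\le C\Delta/b$. By (5) and (7),

$$
E(h_i^2)\preceq I/4,\qquad E\|h_i\|_F^2\le C\Delta .
$$

Taking expectations one factor at a time, a product of $j-1$ distinct $h_i$ has expected squared Frobenius norm at most $4^{2-j}C\Delta$. The Efron–Stein inequality, (6) and the cyclic invariance of the trace now give

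$$
{\rm var}\{{\rm tr}(h_1\cdots h_j)\}\le Cj4^{-j}\Delta/b .
$$

On summing standard deviations, we find that the conditional variance of $\xi$ is at most $C\Delta/b$.

Finally, $K_0$ is the Frobenius projection of $H_0$ onto a convex set that contains $K_W$. Hence $\|K_0-K_W\|_F\le\|H_0-K_W\|_F$, and averaging over $H_0$ gives $E(\Delta)\le Cpd^{1/2}/b$. Since $pd^{1/2}/b^2\le\eta p/n$, this proves (9). □

Because the bias in (9) is so small, the estimators for the different prime components can be added. This gives the main result.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal G$ be a graph on $p$ vertices whose prime components have at most $m$ free parameters each. Let $n\ge3$, and suppose that*

$$
\varepsilon=m^{1/2}\log^4(np)/n\le c .
$$

*Then there is an estimator $T$, depending only on $\mathcal G$ and $X$, such that for every $\Sigma$ with $\Sigma^{-1}\in M^+(\mathcal G)$:*

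(i) $E(T-\log|\Sigma|)^2\le(1+C\varepsilon^{1/6})\,2p/n$;

(ii) *the distribution function of $\{n/(2p)\}^{1/2}(T-\log|\Sigma|)$ differs everywhere from that of $N(0,1)$ by at most $C\varepsilon^{1/9}$.*

*Conversely, for every graph and every $n$, the maximum mean squared error of any estimator of $\log|\Sigma|$ is at least $2p/n$.*

*Proof.* Put $N=np$ and $\eta=\varepsilon^{1/3}$. Apply Proposition 3, with $d=m$, to each of the independent samples associated with (3). Their sizes are at least $n-(2m)^{1/2}\ge(1-C\eta)n$. Let $T_0$, $T_1$ and $Z$ now denote the sums over the components, and put $\xi'=\sum_j\xi_j1_{\mathcal A_j}$. By independence and (9),

$$
E(\xi'^2)\le C\eta p/n+(pN^{-7})^2\le C\eta p/n .
$$

Outside an event of probability at most $N^{-7}$ we have $T_1-\theta=Z+\xi'$.

Next replace each centred term of $Z$, built from a variable $\chi^2_g$ say, by $(\chi^2_g-g)/n$. We have ${\rm var}(\log\chi^2_g-\chi^2_g/g)\le4/g^2$, and all the numbers $f$ and $f_i$ are within $C\eta n$ of $n$. The total change therefore has variance at most $C\eta p/n$. Adding the independent chi-squared variables, we obtain

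$$
Z+\xi'=(\chi^2_\nu-\nu)/n+\xi'',\qquad(1-C\eta)np\le\nu\le np,\qquad E(\xi''^2)\le C\eta p/n. \tag{11}
$$

Hence $E(Z+\xi')^2\le(1+C\eta^{1/2})2p/n$. Apply the Berry–Esseen theorem to $\chi^2_\nu$, and Markov's inequality to $\xi''$ at the level $\eta^{1/3}(2p/n)^{1/2}$. It follows that the distribution function of $\{n/(2p)\}^{1/2}(Z+\xi')$ is within $C\eta^{1/3}$ of the standard normal one.

To control the exceptional event, let $T$ be the point of $[T_0-N^2,T_0+N^2]$ nearest to $T_1$. By Minkowski's inequality, $E|T_0-\theta|^8\le(Cp\ell)^8\le N^8$. Let $\mathcal B$ be the event that some $\mathcal A_j$ fails or that $|T_0-\theta|>N^2/2$. Then ${\rm pr}(\mathcal B)\le2N^{-7}$, and Hölder's inequality gives

$$
E\{(T-\theta)^21_{\mathcal B}\}\le CN^{-3}.
$$

Outside $\mathcal B$ we have $|T-\theta|\le|Z+\xi'|$, and $T-\theta=Z+\xi'$ unless $|Z+\xi'|>N^2/2$. Statements (i) and (ii) follow.

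For the converse, consider the submodel $\Sigma=\sigma^2I$. The sufficient statistic $p\log{\rm tr}(XX^{\rm T})$ is distributed as $\theta+p\log\chi^2_{np}$. In this location family the best equivariant estimator is minimax (Girshick & Savage, 1951). Its risk is $p^2\,{\rm var}(\log\chi^2_{np})\ge2p/n$. □

**Corollary 1.** *Along any sequence of graphs and sample sizes $n\ge3$ with $m^{1/2}\log^4(np)/n\to0$, the minimax mean squared error for $\log|\Sigma|$ is asymptotic to $2p/n$. If $z$ is the upper $\alpha/2$ point of $N(0,1)$, the interval $T\pm z(2p/n)^{1/2}$ has coverage tending to $1-\alpha$, uniformly over $M^+(\mathcal G)$.*

The entropy is $\{\theta+p\log(2\pi e)\}/2$, so its minimax risk under the same condition is asymptotic to $p/(2n)$.

The theorem may also be applied to any graph containing $\mathcal G$. A triangulation of minimal width has $m^{1/2}\le{\rm tw}(\mathcal G)+1$, where ${\rm tw}$ denotes treewidth. The range of sample sizes covered by (1) is therefore included, apart from the logarithmic factor.

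## 6. The sample size required

The parameter $\nu^=(\mathcal G)$ of van der Holst (2003) is the largest dimension of the kernel $W$ of a positive semidefinite element of $M(\mathcal G)$, subject to the condition that every quadratic form on $W$ is the restriction of an element of $M(\mathcal G)$. This condition is the dual form of the strong Arnold property; see Laurent & Varvitsiotis (2014, § 2.4). The parameter does not increase on passing to a minor, and it equals $k$ for the complete graph on $k$ vertices.

**Proposition 4.** *If $n<\nu^=(\mathcal G)$, then for every estimator $T$ and every finite $u$,*

$$
\inf_{\Sigma^{-1}\in M^+(\mathcal G)}{\rm pr}(|T-\log|\Sigma||\le u)=0 .
$$

The proof, given in the Appendix, finds a saturated model on $\nu^=(\mathcal G)$ variables as a limit of the covariance selection model.

**Corollary 2.** *Let $p\ge2$, and define $\kappa$ as follows:*

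(a) *$\kappa=p^{1/2}$ for the cubic lattice with equal sides in a fixed dimension of at least two;*

(b) *$\kappa=p^{1/2}$ for a random regular graph of fixed degree at least three;*

(c) *$\kappa={\rm tw}(\mathcal G)+1$ for a planar graph.*

*In each case the minimax mean squared error for $\log|\Sigma|$ is asymptotic to $2p/n$ if $n/(\kappa\log^4p)\to\infty$. It is infinite if $n\le c'\kappa$, where $c'>0$ depends at most on the dimension or the degree. In case (b) the latter statement holds with probability tending to one as $p\to\infty$.*

*Proof.* The first assertion follows from Theorem 2, whose upper bound is applied in case (c) to a triangulation.

For the second, the triangular lattice of side $k$ has $\nu^=\ge k$ (Colin de Verdière, 1998). It is a minor of the $2k\times k$ grid: represent its vertex $(i,j)$ by the pair $(2i+j,j)$, $(2i+j+1,j)$. This settles the two-dimensional lattice. It also settles (c), because a planar graph has a square grid minor whose side is proportional to its treewidth (Robertson, Seymour & Thomas, 1994).

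Lattices of dimension at least three have complete minors of order $p^{1/2}$ (Wood, 2011). With probability tending to one, so do random regular graphs (Fountoulakis, Kühn & Osthus, 2009). Proposition 4 now applies in each case. □

We have not shown that the condition of Theorem 2 is nearly necessary for every graph, nor that its logarithmic factor is needed. The estimator uses only linear algebra and at most one maximum likelihood fit per prime component, but its constants are large, and we make no claim about its performance in small samples.

## Appendix

### *Proofs*

*Proof of Proposition* 1. Put $r=d^{1/2}$, $k=\lceil8r\rceil$ and $\Lambda=N^{132}$, so that $I\preceq\Sigma\preceq\Lambda I$. If the construction below exhausts the $p$ dimensions, then $W=\{0\}$ and there is nothing to prove.

For an inner product $q$ on $L$, with orthonormal basis $(A_i)$, define

$$
\Gamma(q)=\sum_iA_i\Sigma A_i .
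$$

This does not depend on the basis. Simultaneous diagonalisation shows that

$$
q\le\lambda q'\quad\text{implies}\quad\Gamma(q')\preceq\lambda\Gamma(q). \tag{A1}
$$

*Construction of $W$.* Let $\omega_t=2^t/(\Lambda d)$. We construct orthogonal projections $I=P_0\succeq P_1\succeq\cdots$, the rank falling by $k$ at each step. Put

$$
\Omega_t=\sum_{j=0}^t\omega_jP_j,\qquad q_t(A,B)={\rm tr}(AB)+{\rm tr}(\Omega_tA\Sigma B).
$$

Each $q_t$ is an inner product on $L$, and $q_t\le q_{t+1}\le3q_t$. It is unknown, since it involves $\Sigma$. Along with $P_t$ we construct a known inner product $\hat q_t$ such that

$$
\omega_tP_t\Gamma(q_t)P_t\preceq rI,\qquad q_t\le\hat q_t\le2q_t. \tag{A2}
$$

For $t=0$ this holds with $\hat q_0(A,B)=2\,{\rm tr}(AB)$, because $\|\Gamma(q_0)\|\le\Lambda d$. If the first part of (A2) holds up to step $t$, then (A1) gives

$$
\|\Omega_t^{1/2}\Gamma(q_t)\Omega_t^{1/2}\|=\Big\|\sum_{j\le t}\omega_j\Gamma(q_t)^{1/2}P_j\Gamma(q_t)^{1/2}\Big\|\le(t+1)r. \tag{A3}
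$$

Assume (A2) up to step $t$, and let $(A_i)$ be orthonormal for $\hat q_t$. For an observation $x$, let $J$ have columns $\omega_t^{1/2}P_tA_ix$. Then $E(J^{\rm T}J)\preceq I$, and

$$
D=E(JJ^{\rm T})=\omega_tP_t\Gamma(\hat q_t)P_t
$$

satisfies $D\preceq rI$ and ${\rm tr}(D)\le d=r^2$. By Lemma 3, $E\{(JJ^{\rm T})^2\}\preceq3r^2I$. Hence Lemma 2, with $C\ell$ observations, yields $\hat D$ on the range of $P_t$ with $\|\hat D-D\|\le r/16$.

Obtain $P_{t+1}$ by removing the $k$ leading eigenvectors of $\hat D$. The $(k+1)$th eigenvalue of $D$ is at most $r/8$, so $P_{t+1}DP_{t+1}\preceq(r/4)I$. Since $\omega_{t+1}=2\omega_t$ and $\Gamma(q_{t+1})\preceq2\Gamma(\hat q_t)$, the first part of (A2) holds at step $t+1$.

For the second part, keep the same basis and let $J$ have columns $\Omega_{t+1}^{1/2}A_ix$. The Gram matrix of $q_{t+1}$ in this basis is $E(J^{\rm T}J)$ plus a known matrix. As $q_{t+1}\le3\hat q_t$, (A1) and (A3) give

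$$
\|E(J^{\rm T}J)\|\le3,\qquad\|E(JJ^{\rm T})\|\le3(t+2)r .
$$

By Lemmas 2 and 3, $C(t+2)r\ell$ observations estimate this Gram matrix within $1/4$ in operator norm. Add $I/4$ to the estimate and call the resulting form $\hat q_{t+1}$. Then

$$
q_{t+1}\le\hat q_{t+1}\le q_{t+1}+\hat q_t/2\le2q_{t+1},
$$

which completes the induction.

Stop at the first $t$ for which $\omega_t\ge N^{20}$, and let $W$ be the range of $P_t$. Since $t\le C\ell$, the number of observations, the codimension and the probability of failure are as stated. We now drop the subscript $t$, put $\alpha=(t+1)r$, and note that $\omega P\preceq\Omega\preceq2\omega I$.

*Construction of $H$.* Let $(A_i)$ be orthonormal for $\hat q$. Write $A(u)=\sum_iu_iA_i$ and $K=A(u^*)$. Let $J$ have columns $\Omega^{1/2}A_ix$, and put

$$
Q_0=\{{\rm tr}(A_iA_j)\}_{i,j},\qquad Q=Q_0+E(J^{\rm T}J),\qquad y=\{{\rm tr}(\Omega A_i)\}_i .
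$$

By (A2), $I/2\preceq Q\preceq I$. The score matching identity $E(x^{\rm T}A_i\Omega Kx)={\rm tr}(\Omega A_i)$ says that $(Q-Q_0)u^*=y$.

Let $\hat Q_j$ be $Q_0$ plus the average of $J^{\rm T}J$ over the $j$th of a sequence of independent batches of size $b$. Define the vectors

$$
u^{(0)}=0,\qquad u^{(j+1)}=u^{(j)}+y-\hat Q_ju^{(j)} .
$$

With $e_j=u^{(j)}-u^*$ and $V_j=Q-\hat Q_j$, we have

$$
e_{j+1}=(I-Q)e_j-Q_0u^*+V_j(u^*+e_j), \tag{A4}
$$

where $V_j$ has mean zero and is independent of $e_j$. Now $\|u^*\|^2\le2q(K,K)\le6\omega p$ and $\|Q_0u^*\|^2\le\|K\|_F^2\le p$. Taking expectations in (A4) gives

$$
\|E(e_j)\|^2\le12\omega p\,4^{-j}+8p. \tag{A5}
$$

Lemma 3 and (A3) give $E(V_j^2)\preceq(2\alpha/b)I$. Furthermore, for $A=A(u)$,

$$
{\rm var}(x^{\rm T}A\Omega Kx)\le2\,{\rm tr}(A\Sigma A\,\Omega K\Omega)\le4\omega\,q(A,A)\le4\omega\|u\|^2,
$$

because $\Omega K\Omega\preceq2\omega\Omega$. Thus ${\rm cov}(V_ju^*)\preceq(4\omega/b)I$.

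Choose $C_1$ so that $b\ge16\alpha$, and put $v_j=\|{\rm cov}(e_j)\|$. The last term of (A4) is uncorrelated with $e_j$, so

$$
v_{j+1}\le\frac{v_j}4+\frac{8\omega}b+\frac{4\alpha}b\{v_j+\|E(e_j)\|^2\}\le\frac{v_j}2+\frac{8\omega}b+3\omega p\,4^{-j}+2p .
$$

Since $v_0=0$, it follows that $v_j\le16\omega/b+4p+12\omega p\,2^{-j}$. Stop at the first $j$ with $2^j\ge12\omega$, which is at most $C\ell$. Then, by (A5) and the bounds $b,p\le N$,

$$
\|E(e_j)\|^2\le9p,\qquad{\rm cov}(e_j)\preceq(20\omega/b)I. \tag{A6}
$$

Let $H$ be the restriction of $A(u^{(j)})$ to $W$. As $\Sigma\succeq I$ and $\Omega\succeq\omega P$, for every $u$ we have

$$
\|PA(u)P\|_F^2\le q\{A(u),A(u)\}/\omega\le\|u\|^2/\omega .
$$

Together with (A6), this proves (5) and (6). Lastly,

$$
E\{(H-EH)^2\}\preceq\frac{20\omega}b\sum_i(PA_iP)^2\preceq\frac{20\omega}bP\Gamma(\hat q)P\preceq\frac{20r}bI
$$

by (A1) and (A2). This is (7). □

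*Proof of Proposition* 2. Let $Y$ consist of $a$ observations. Let $\hat K$ maximise $\log|A|-{\rm tr}(AYY^{\rm T})$ over the positive definite $A\in L$.

We first check that the maximum is attained almost surely. A system of $d$ linear equations that has a positive semidefinite solution has one of rank at most $(2d)^{1/2}$ (Barvinok, 1995). Hence the polynomial map taking $Y$ to the functional $A\mapsto{\rm tr}(AYY^{\rm T})$ on $L$ has an image with nonempty interior. By Sard's theorem its differential is onto somewhere, and so almost everywhere. At such a $Y$ no nonzero $A\in L$ satisfies $AY=0$, and the maximum is attained.

The likelihood equations are ${\rm tr}(A\hat K^{-1})={\rm tr}(AYY^{\rm T})$ for $A\in L$. To study the eigenvalues of $\hat K\Sigma$ we may, by equivariance, suppose that $\Sigma=I$. The equations then give

$$
{\rm tr}(\hat KYY^{\rm T})=p,\qquad{\rm tr}(\hat K^{-1})=\|Y\|_F^2 .
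$$

Put $\tau=t^{-1/3}\le N^{-3}$. By Markov's inequality, except with probability $N\tau^{1/2}$,

$$
1+\|Y\|_F^2\le\tau^{-1/2}, \tag{A7}
$$

and in that case $\hat K\succeq\tau^{1/2}I$.

We next show that $\hat K$ has few large eigenvalues. For positive semidefinite $A\in L$ put $F(A)=A(I+A)^{-1}$. The position of an entry of $F(A)$ relative to a multiple of $\tau/p$ in $[-1,1]$ is given by the sign of a polynomial in $A$ of degree at most $p$. There are at most $3p^3/\tau$ such polynomials.

By Warren's theorem, $s\ge d$ real polynomials of degree at most $g$ in $d$ variables take at most $(8egs/d)^d$ sign vectors, zeros included (Warren, 1968; Alon, 1995). Choosing one representative for each sign vector, we obtain a nonrandom set $\mathcal F$ of at most $(70p^4/\tau)^d$ positive semidefinite matrices that approximates every $F(A)$ within $\tau$ in operator norm.

Suppose that (A7) holds and that $\hat K$ has $a$ eigenvalues of at least $p/\tau$. For $A=\tau\hat K/p$, the matrix $F(A)$ has $a$ eigenvalues of at least $1/2$, and ${\rm tr}\{F(A)YY^{\rm T}\}\le\tau$. Hence some $F\in\mathcal F$ has $a$ eigenvalues of at least $1/4$ and satisfies ${\rm tr}(FYY^{\rm T})\le\tau^{1/2}$. For a fixed $F$ of this kind, the probability is at most

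$$
{\rm pr}(\chi^2_{a^2}\le4\tau^{1/2})\le(4\tau^{1/2})^{a^2/2}\le(4^8\tau^4)^d .
$$

The sum over $\mathcal F$ is at most $\tau$, since $N$ is large.

Now choose coordinates in which $\hat K=I$. Outside the exceptional events just considered,

$$
K\preceq\tau^{-1/2}I,\qquad\Sigma=B_1B_1^{\rm T}+B_2B_2^{\rm T},
$$

where $B_1$ has $a$ columns and $\|B_2\|^2\le p/\tau$.

We remove the large eigenvalues by the randomised range finder of Halko, Martinsson & Tropp (2011). Let $W$ be the orthogonal complement of $a$ new observations, and let $P$ be the projection onto $W$. These observations can be written as $B_1Z_1+B_2Z_2$, with standard normal matrices $Z_1$ and $Z_2$, the first of which is square. Thus $PB_1=-PB_2Z_2Z_1^{-1}$.

Each row of $Z_1^{-1}$ has squared length distributed as $1/\chi^2_1$. Hence, except with probability $2N\tau^{1/2}$, we have both $\|Z_1^{-1}\|^2\le a/\tau$ and $\|Z_2\|^2\le\tau^{-1/2}$. A conditional covariance matrix is dominated by the marginal one, so

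$$
\|K_W^{-1}\|\le\|P\Sigma P\|\le(p/\tau)(1+a\tau^{-3/2})\le\tau^{-3}=t .
$$

Also $K_W\preceq\tau^{-1/2}I\preceq tI$. The exceptional probabilities total at most $4N\tau^{1/2}=4Nt^{-1/6}$. □

*Proof of Proposition* 4. Put $k=\nu^=(\mathcal G)>n$, and consider first the saturated model on $k$ variables. Let the first $k-1$ variables be independent and standard normal. Let the last have a regression on them with coefficient vector $\beta$ and residual variance $\sigma^2$. Call the concentration matrix $A(\beta,\sigma)$; its determinant is $\sigma^{-2}$.

Give $\beta$ the $N(0,I)$ distribution. Conditionally on the first $k-1$ rows $Y$ of the data, the last row is then $N(0,Y^{\rm T}Y+\sigma^2I_n)$. The matrix $Y^{\rm T}Y$ is almost surely nonsingular, because $k-1\ge n$. By Scheffé's theorem, the marginal law of the data converges in total variation as $\sigma\to0$.

Fix an integer $s\ge2$. Choose $\sigma_1,\ldots,\sigma_s$ so that the corresponding laws are within $1/s$ of the limit and the numbers $\log\sigma_j^2$ are more than $2u+2$ apart. Condition the distribution of $\beta$ on a ball of probability at least $1-1/s$. This changes each law by at most $1/s$.

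Now let $B\in M(\mathcal G)$ attain $\nu^=(\mathcal G)$, with kernel $W$, and take coordinates in which $B={\rm diag}(0,I_{p-k})$. There is a linear map $A\mapsto K(A)$ from the quadratic forms on $W$ into $M(\mathcal G)$ such that $K(A)_W=A$. After the last $p-k$ variables are multiplied by $t^{1/2}$, the matrix $K(A)+tB$ tends to ${\rm diag}(A,I)$ as $t\to\infty$.

This convergence is uniform over our compact set of matrices $A(\beta,\sigma_j)$. For large $t$, therefore, the matrices $K(A)+tB$ belong to $M^+(\mathcal G)$, and the $s$ mixture laws of the data are within $3/s$ of one common law. Moreover, under the $j$th mixture,

$$
|\theta-c_t-\log\sigma_j^2|\le1
$$

for a constant $c_t$ that does not depend on $j$ or $\beta$.

The $s$ events $|T-c_t-\log\sigma_j^2|\le u+1$ are disjoint, so one of them has probability at most $1/s$ under the common law. Under the corresponding mixture, ${\rm pr}(|T-\theta|\le u)\le4/s$. The same bound then holds for some $\Sigma$ in the model, and $s$ is arbitrary. □
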